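\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Resolvent Moreau identities with mismatched kernels\\ and their exact minimax error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complete Moreau identity of Calcan, De~Marchi and Lindstrom expresses the resolvent of the dual of an operator $H$, taken with respect to a linear map $M$, through $(M^*M+\gamma^{-1}H)^{-1}$. The same map must appear on both sides. We remove this requirement. For every factorization $M=LU$ and every set-valued $H$, we prove an identity with explicit remainder that uses $n$ generalized resolvents with kernel $U$. The case $L=I$ gives the complete Moreau identity, while the case $U=I$ uses only ordinary resolvents. For ordinary resolvents, and under a multiplicity condition on the extreme singular values of $M$, our error bound is the exact minimax error among all deterministic methods. This holds for every $n$ and every monotonicity modulus $\mu\in\R$. Depending on $\mu$, the error decays geometrically, decays like $1/(2n+1)$, or stops at an explicit positive level. Without any condition on $M$, we show that an exact formula with finitely many ordinary resolvents exists if and only if $M^*M$ is a multiple of the identity. We also determine, for every $M$, the limit of $n$ times the minimax error over monotone operators.
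\end{abstract}

\section{Introduction}

Consider the linearly constrained problem
\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{x,z}\quad f(x)+g(z)\quad\text{subject to}\quad Ax+Bz+d=0
\end{equation}
in real Hilbert spaces. Each block of its optimality system consists of a set-valued operator $H$, such as $\partial f$, and a bounded linear map $M$, such as $A$. The block contributes an operator
\[
D_H:=-M\circ H^{-1}\circ(-M^*)-d
\]
to the dual inclusion, and dual splitting methods access this operator through its resolvent $J_{\gamma D_H}$. Moreau identities translate this resolvent into primal terms. They underlie Gabay's correspondence between the alternating direction method of multipliers (ADMM) and the Douglas--Rachford method \cite{Gabay}.

Moreau's identity \cite{Moreau} treats $M=-I$. A formula using one ordinary resolvent of $H$ is also classical when $M^*M$ is a multiple of the identity \cite[Proposition~23.25]{BC}. For general $M$, Calcan, De~Marchi and Lindstrom \cite[Theorem~3.1]{CDL} prove the \emph{complete Moreau identity}
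\begin{equation}\label{CMI}\tag{CMI}
J_{\gamma D_H}(u)=u+\gamma d+\gamma M\,(M^*M+\gamma^{-1}H)^{-1}\bigl(-M^*(\gamma^{-1}u+d)\bigr)
\end{equation}
with no assumption on $H$; see also \cite{CCDL}. A version for maximal monotone operators is due to Brice\~no-Arias and Rold\'an \cite{BR}, and \eqref{CMI} is applied to multiblock methods in \cite{CLL}.

One restriction remains in \eqref{CMI}: the linear map in the primal resolvent, which we call its \emph{kernel}, has to be $M$ itself. If $H=\partial\|\cdot\|_1$, the ordinary resolvent of $H$ is soft thresholding, but the right side of \eqref{CMI} is a LASSO problem. We ask what replaces \eqref{CMI} when the available resolvent has a different kernel.

Several partial answers are known for monotone $H$. Fixed-point descriptions of composite resolvents appear in \cite{MSX,Moudafi}. Accelerated splitting gives errors of order $1/n$ from $n$ ordinary resolvents \cite{BT,CP,DY,JGR}. Peaceman--Rachford splitting gives geometric decay when $M$ is bounded below \cite{GB}. Lower bounds are known when the linear map is hidden from the method \cite{Nem}, and when two unknown functions are accessed through proximal oracles \cite{WS,CJRA}; the last of these papers obtains an optimal leading constant in its setting. Our question is different, because a Moreau identity may use $M$ in any way at all. Only $H$ is unknown.

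\paragraph{Contributions}
Theorem~\ref{thm:main} extends \eqref{CMI} to every kernel $U$ such that $M=LU$. Like \eqref{CMI}, it holds for all set-valued $H$. It includes an exact identity for the error after $n$ resolvent evaluations, which becomes an explicit bound when $H$ has a monotonicity modulus $\mu$ of either sign. Table~\ref{tab:identities} compares it with the earlier identities.

\begin{table}[htb]
\centering
\begin{tabular}{llll}
&\textbf{Kernel}&\textbf{Operator $H$}&\textbf{Conclusion}\\
\midrule
\cite{BC}&$U=I$, with $M^*M$ scalar&maximal monotone&exact, one evaluation\\
\cite{BR}&$U=M$&maximal monotone&exact, one evaluation\\
\cite{CDL}&$U=M$&arbitrary&exact, one evaluation\\
Thm.~\ref{thm:main}&any $U$ with $M=LU$&arbitrary&exact remainder, $n$ evaluations
\end{tabular}
\caption{Resolvent Moreau identities.}\label{tab:identities}
\end{table}

We then prove that the extension is best possible, in three senses.
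\begin{enumerate}[label=(\alph*)]
\item If the extreme singular values of $M$ are essential or have large multiplicity, our bound is the exact minimax error of deterministic methods using $n$ ordinary resolvents, for all $n$ and $\mu$ (Theorem~\ref{thm:minimax}).
\item For every $M$, an exact formula with finitely many ordinary resolvents exists only when $M^*M$ is scalar (Theorem~\ref{thm:exact}).
\item For every $M$ and $\mu=0$, we find the limit of $n$ times the minimax error. It is governed by the essential norm of $M$ (Theorem~\ref{thm:essential}).
\end{enumerate}
Table~\ref{tab:errors} lists the main cases. The orders of decay for monotone $H$ were known. To our knowledge, the exact values and statements (a)--(c) are new. We count only evaluations of $H$; unlike the first two methods in the table, our recursion also solves linear systems built from $M$.

\begin{table}[htb]
\centering
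\begin{tabular}{lll}
&\textbf{Setting}&\textbf{Error after $n$ ordinary resolvents}\\
\midrule
from \cite{BT}&$H=\partial h$, $h$ convex&$2\gamma m_+/(n+1)$\\
from \cite{JGR}&$H=\partial h$, $h$ convex&$\sqrt2\,\gamma m_+/(n+1)$\\
\midrule
here&$H$ monotone, $m_-=0$&$\gamma m_+/(2n+1)$\\
here&$H$ monotone, $m_-/m_+=\tanh\theta>0$&$\gamma m_+\sinh\theta/\sinh((2n+1)\theta)$\\
here&$-\gamma m_+^2<\mu<-\gamma m_-^2$&$\sqrt{\gamma|\mu|}$ for all large $n$
\end{tabular}
\caption{Error in $J_{\gamma D_H}(u)$ per unit of initial primal distance, where $m_-\|x\|\le\|Mx\|\le m_+\|x\|$. The last three entries are minimax values under the hypothesis of Theorem~\ref{thm:minimax}.}\label{tab:errors}
\end{table}

\paragraph{Outline}
Section~\ref{sec:background} fixes notation and constructs the step sizes. Section~\ref{sec:duality} proves the identity and applies it to \eqref{eq:problem}. The three optimality results are proved in section~\ref{sec:optimal}.

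\section{Background and Preliminaries}\label{sec:background}

All spaces are real Hilbert spaces and all linear maps are bounded. For a positive semidefinite self-adjoint $P$ we write $\|x\|_P^2:=\ip{x}{Px}$. The resolvent of a set-valued operator $D$ is $J_D:=(I+D)^{-1}$; its values may be empty or contain several points. By Minty's theorem, it is single-valued and everywhere defined when $D$ is maximal monotone \cite{BC}. A number is in the \emph{essential spectrum} of a self-adjoint operator if each of its neighborhoods has an infinite-dimensional spectral subspace.

\begin{definition}[\cite{CDL}]
Let $H:\H_1\rightrightarrows\H_1$, let $M:\H_1\to\H$ and $U:\H_1\to\G$ be linear, and let $d\in\H$. The \emph{Gabay dual operator} and the \emph{generalized resolvent with kernel $U$} are
\[
D_H(\lambda):=\{-Mq-d:\ -M^*\lambda\in H(q)\},\qquad J^U_H:=(U^*U+H)^{-1}.
\]
\end{definition}

Throughout, we fix $u\in\H$, $\gamma>0$ and a factorization $M=LU$ with $L:\G\to\H$ linear. We put
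\[
\Lambda(c):=u+\gamma(Lc+d)\qquad(c\in\G).
\]
We call $q\in\H_1$ a \emph{primal point} if $-M^*\Lambda(Uq)\in H(q)$, and we call $\Lambda(Uq)$ its \emph{multiplier}.

\begin{definition}
For $\mu\in\R$, the operator $H$ is \emph{$\mu$-monotone relative to $U$} if
\[
\ip{p-p'}{q-q'}\ge\mu\|U(q-q')\|^2\qquad\text{whenever }p\in H(q),\ p'\in H(q').
\]
\end{definition}

For $U=I$, negative $\mu$ covers the subdifferentials of weakly convex functions. Until a monotonicity hypothesis is stated, $\mu$ is simply a real parameter. Choose $0\le m_-<m_+$ such that
\begin{equation}\label{eq:bounds}
m_-\|c\|\le\|Lc\|\le m_+\|c\|\qquad(c\in\G),
\end{equation}
which is always possible, and set
\[
Q:=\gamma L^*L+\mu I,\qquad \alpha:=\gamma m_-^2+\mu,\qquad\beta:=\gamma m_+^2+\mu,\qquad\kappa:=\frac{\beta+\alpha}{\beta-\alpha}.
\]
The spectrum of $Q$ lies in $[\alpha,\beta]$.

\begin{definition}[Schedule]
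Let $\sigma_k>\max\{0,\mu\}$ and $\tau_k>0$ for $1\le k\le n$, and put $s_0:=0$ and $s_k:=s_{k-1}+\tau_k$. These numbers form a \emph{schedule} of length $n$ and \emph{weight} $s_n$ if, for each $k$, we have $1+s_k\alpha>0$ and
\begin{equation}\label{eq:schedule}
\tau_k(t-\sigma_k)^2\le4\sigma_k(1+s_{k-1}t)\qquad\text{for }t\in\{\alpha,\beta\}.
\end{equation}
\end{definition}

By convexity, \eqref{eq:schedule} then holds on all of $[\alpha,\beta]$. Stopping a schedule early and decreasing its last $\tau_k$ produces a schedule of any weight in $[0,s_n]$.

The optimal schedules come from the sequences
\begin{equation}\label{eq:ab}
a_0=b_0=1,\qquad a_k=\kappa a_{k-1}+(\kappa-1)b_{k-1},\qquad b_k=(\kappa+1)a_{k-1}+\kappa b_{k-1}.
\end{equation}
These are the Chebyshev polynomials of the third and fourth kinds, evaluated at $\kappa$. If $\alpha=0$, then $a_k=1$ and $b_k=2k+1$. If $\alpha>0$ and $\tanh\theta=\sqrt{\alpha/\beta}$, then
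\[
a_k=\frac{\cosh((2k+1)\theta)}{\cosh\theta},\qquad b_k=\frac{\sinh((2k+1)\theta)}{\sinh\theta}.
\]
If $\alpha<0<\beta$, the same formulas hold with circular functions and $\theta=\arctan\sqrt{|\alpha|/\beta}$. In that case $a_1,\dots,a_n$ are all positive exactly when $(2n+1)\theta<\pi/2$.

\begin{lemma}[Chebyshev schedule]\label{lem:cheb}
Suppose that $a_1,\dots,a_n>0$, which is automatic if $\alpha\ge0$. Then $b_1,\dots,b_n>0$, and the formulas
\[
\eta_k:=\frac{a_{k-1}+b_{k-1}}{\beta-\alpha},\qquad
\sigma_k:=\frac{\beta a_{k-1}+\alpha b_{k-1}}{a_{k-1}+b_{k-1}},\qquad
\tau_k:=4\eta_k^2\sigma_k
\]
define a schedule of length $n$. For $1\le k\le n$ it satisfies
\begin{gather}
\eta_k(\sigma_k-\alpha)=a_{k-1},\quad\eta_k(\sigma_k+\alpha)=a_k,\quad
\eta_k(\beta-\sigma_k)=b_{k-1},\quad\eta_k(\beta+\sigma_k)=b_k,\label{eq:four}\\
a_k^2=1+s_k\alpha,\qquad b_k^2=1+s_k\beta,\qquad a_{k-1}b_k-a_kb_{k-1}=2.\label{eq:squares}
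\end{gather}
\end{lemma}

\begin{proof}
Assume inductively that $b_{k-1}>0$, so that $\eta_k>0$. Since $\kappa-1=2\alpha/(\beta-\alpha)$ and $\kappa+1=2\beta/(\beta-\alpha)$, substitution gives \eqref{eq:four}. Consequently
\begin{equation}\label{eq:twoeta}
2\eta_k\sigma_k=a_k+a_{k-1}=b_k-b_{k-1}.
\end{equation}
Thus $\sigma_k$, $\tau_k$ and $b_k$ are positive, and \eqref{eq:four} also gives $\sigma_k>\alpha\ge\mu$. By \eqref{eq:four}, $a_k^2-a_{k-1}^2=\tau_k\alpha$ and $b_k^2-b_{k-1}^2=\tau_k\beta$. This proves the first two identities in \eqref{eq:squares}. The third follows from
\[
a_{k-1}b_k-a_kb_{k-1}=\frac{2(\beta a_{k-1}^2-\alpha b_{k-1}^2)}{\beta-\alpha}=2.
\]
Finally, both sides of \eqref{eq:schedule} equal $4\sigma_ka_{k-1}^2$ at $t=\alpha$ and $4\sigma_kb_{k-1}^2$ at $t=\beta$.
\end{proof}

\section{Gabay duality with a mismatched kernel}\label{sec:duality}

For $\rho>0$ and $c\in\G$, define
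\[
T_\rho(c):=J^U_{\rho^{-1}H}\Bigl(U^*\bigl(c-\rho^{-1}L^*\Lambda(c)\bigr)\Bigr).
\]
Given a schedule and a starting point $c^0\in\G$, put $P_k:=I+s_kQ$, $\rho_k:=\sigma_k-\mu$ and $\lambda^0:=\Lambda(c^0)$. Each $P_k$ is positive definite and invertible because $1+s_k\alpha>0$. We consider the recursion
\begin{subequations}\label{eq:recursion}
\begin{align}
q^k&\in T_{\rho_k}(c^{k-1}),\qquad r^k:=Uq^k-c^{k-1},\label{eq:qstep}\\
c^k&=c^{k-1}+\tfrac12\tau_kP_k^{-1}(Q+\sigma_kI)r^k,\label{eq:cstep}\\
\lambda^k&=\Lambda(c^k).
\end{align}
\end{subequations}
Each step uses one generalized resolvent with kernel $U$. The remaining operations do not involve $H$.

\begin{theorem}[Moreau identity with a mismatched kernel]\label{thm:main}
Let $H:\H_1\rightrightarrows\H_1$ be arbitrary and let $M=LU$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:set} For every $\rho>0$, the primal points are the solutions of $q\in T_\rho(Uq)$, and
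\[
J_{\gamma D_H}(u)=\{u+\gamma d+\gamma Mq:\ q\in T_\rho(Uq)\}.
\]
\item\label{it:identity} Let $q$ be any primal point, with multiplier $\lambda$, and put $p:=-M^*\lambda\in H(q)$. Along any run of \eqref{eq:recursion}, the vector $p^k:=-M^*\lambda^{k-1}-\rho_kU^*r^k$ belongs to $H(q^k)$. Put
\[
\Delta_k:=\ip{p^k-p}{q^k-q}-\mu\|U(q^k-q)\|^2,\qquad
W_k:=\tau_k\sigma_kI-\tfrac14\tau_k^2P_k^{-1}(Q+\sigma_kI)^2.
\]
Then each $W_k$ is positive semidefinite, and
\begin{equation}\label{eq:identity}
\frac{s_n}{\gamma}\|\lambda-\lambda^n\|^2+(1+\mu s_n)\|Uq-c^n\|^2
+\sum_{k=1}^n\bigl(\tau_k\Delta_k+\|r^k\|_{W_k}^2\bigr)=\|Uq-c^0\|^2.
\end{equation}
\item\label{it:bound} In the setting of \ref{it:identity},
\[
\|\lambda-\lambda^n\|^2\le\Gamma(s_n)^2\Bigl(\|Uq-c^0\|^2-\sum_{k=1}^n\tau_k\Delta_k\Bigr),\qquad
\Gamma(s):=\gamma\max\Bigl\{\frac{m_-}{\sqrt{1+s\alpha}},\frac{m_+}{\sqrt{1+s\beta}}\Bigr\}.
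\]
\end{enumerate}
\end{theorem}

Part \ref{it:set} is an elementary fixed-point description of the kind used in \cite{MSX,Moudafi}; the substance is in \ref{it:identity} and \ref{it:bound}. Their proof accumulates quadratic inequalities for the unknown point, as in estimate sequences \cite{Nes} and geometric descent \cite{BLS}. Here we keep the full Hessian $P_k$, which is possible because $L$ is known.

\begin{proof}
\ref{it:set}. By the definition of the generalized resolvent,
\begin{equation}\label{eq:T}
q'\in T_\rho(c)\iff -M^*\Lambda(c)-\rho U^*(Uq'-c)\in H(q').
\end{equation}
Taking $c=Uq'$ proves the first assertion. Next, $\lambda\in J_{\gamma D_H}(u)$ means that some $q$ satisfies $-M^*\lambda\in H(q)$ and $u=\lambda-\gamma(Mq+d)$. This says that $q$ is a primal point with multiplier $\lambda$.

\ref{it:identity}. The inclusion $p^k\in H(q^k)$ is \eqref{eq:T}. Put $e^k:=Uq-c^k$ and $w^k:=(Q+\sigma_kI)r^k$. Then $\lambda-\lambda^k=\gamma Le^k$, and hence
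\[
p^k-p=U^*(\gamma L^*Le^{k-1}-\rho_kr^k),\qquad U(q^k-q)=r^k-e^{k-1}.
\]
It follows that
\begin{equation}\label{eq:Delta}
\Delta_k=\ip{Qe^{k-1}-\sigma_kr^k}{r^k-e^{k-1}}
=\ip{w^k}{e^{k-1}}-\ip{e^{k-1}}{Qe^{k-1}}-\sigma_k\|r^k\|^2.
\end{equation}
We have $e^k=e^{k-1}-\frac12\tau_kP_k^{-1}w^k$ and $P_k=P_{k-1}+\tau_kQ$. Therefore
\begin{align}
\|e^k\|_{P_k}^2&=\|e^{k-1}\|_{P_{k-1}}^2+\tau_k\ip{e^{k-1}}{Qe^{k-1}}-\tau_k\ip{w^k}{e^{k-1}}+\tfrac14\tau_k^2\|w^k\|_{P_k^{-1}}^2\label{eq:expand}\\
&=\|e^{k-1}\|_{P_{k-1}}^2-\tau_k\Delta_k-\ip{r^k}{W_kr^k}.\notag
\end{align}
Adding $4\sigma_k\tau_kt$ to both sides of \eqref{eq:schedule} gives $\tau_k(t+\sigma_k)^2\le4\sigma_k(1+s_kt)$ on $[\alpha,\beta]$. By the spectral theorem, $W_k$ is positive semidefinite. Summing over $k$ proves \eqref{eq:identity}, whose first two terms add up to $\|e^n\|_{P_n}^2$.

\ref{it:bound}. The function $x\mapsto x/(1+s_n\mu+s_n\gamma x)$ has a positive denominator on $[m_-^2,m_+^2]$ and is monotone there. It is thus largest at an endpoint, and the spectral theorem gives
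\[
\|\lambda-\lambda^n\|^2=\gamma^2\|Le^n\|^2\le\Gamma(s_n)^2\|e^n\|_{P_n}^2.
\]
Now apply \eqref{eq:identity}.
\end{proof}

\begin{remark}\label{rem:CMI}
If $L^*L=m^2I$ with $m>0$, and $\rho=\gamma m^2$, then $T_\rho(c)$ does not depend on $c$. Part \ref{it:set} becomes
\[
J_{\gamma D_H}(u)=u+\gamma d+\gamma MJ^U_{\rho^{-1}H}\bigl(-\rho^{-1}M^*(u+\gamma d)\bigr).
\]
For $L=I$ this is \eqref{CMI}, and the description of primal points gives the two further assertions of \cite[Theorem~3.1]{CDL}.
\end{remark}

\subsection{An explicit error bound}

Define
\begin{equation}\label{eq:En}
E_n:=\begin{cases}
\gamma\max\{m_-/a_n,\ m_+/b_n\}&\text{if }\alpha\ge0,\\[2pt]
\max\{\sqrt{\gamma|\mu|},\ \gamma m_+/b_n\}&\text{if }\alpha<0<\beta\text{ and }a_1,\dots,a_n>0,\\[2pt]
\sqrt{\gamma|\mu|}&\text{if }\alpha<0<\beta\text{ and }a_k\le0\text{ for some }k\le n,\\[2pt]
\gamma m_+&\text{if }\beta\le0.
\end{cases}
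\end{equation}

\begin{corollary}\label{cor:upper}
For every $\varepsilon>0$ there is a schedule of length $\ell\le n$ with the following property. If $H$ is $\mu$-monotone relative to $U$, then every run of \eqref{eq:recursion} and every primal point $q$, with multiplier $\lambda$, satisfy
\[
\|\lambda-\lambda^\ell\|\le(E_n+\varepsilon)\,\|Uq-c^0\|.
\]
If $\alpha\ge0$, the Chebyshev schedule has this property with $\varepsilon=0$.
\end{corollary}

\begin{proof}
All $\Delta_k$ are nonnegative. By Theorem~\ref{thm:main}\,\ref{it:bound}, it suffices to reach a weight $s$ with $\Gamma(s)\le E_n+\varepsilon$. If $\alpha\ge0$, Lemma~\ref{lem:cheb} gives $\Gamma(s_n)=E_n$. If $\beta\le0$, we use the empty schedule.

Let $\alpha<0<\beta$, so that $\mu\le\alpha<0$. For $0\le s<1/|\mu|$ we have $1+s\mu>0$, and the function in the proof of \ref{it:bound} is increasing. Hence $\Gamma(s)=\gamma m_+/\sqrt{1+s\beta}$, which decreases to $\sqrt{\gamma|\mu|}$ as $s\uparrow1/|\mu|$. If $a_1,\dots,a_n>0$, every weight up to that of the Chebyshev schedule is available, and the claim follows from \eqref{eq:squares}.

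Otherwise, let $k\le n$ be the first index with $a_k\le0$. Take $k-1$ Chebyshev steps, and write $a=a_{k-1}$ and $b=b_{k-1}$, so that $0<a\le1\le b$. The inequality $a_k\le0$ reads $(\beta+\alpha)a\le2|\alpha|b$. Since also $-(\beta+\alpha)a\le|\alpha|b$, we obtain
\[
|\beta+\alpha|\,a\le2|\alpha|b.
\]
Thus $\sigma_k=|\alpha|$ and any $\tau_k\in(0,a^2/|\alpha|)$ satisfy \eqref{eq:schedule} at both endpoints. As $s_{k-1}+a^2/|\alpha|=1/|\alpha|$, every weight below $1/|\alpha|$ is available. This suffices because $1/|\alpha|\ge1/|\mu|$.
\end{proof}

If $U=I$ and $H-\mu I$ is maximal monotone, the run exists and is unique, since $\rho_k+\mu>0$.

\begin{remark}\label{rem:monotone}
For $\mu=m_-=0$, the Chebyshev schedule is $\sigma_k=\beta/(2k)$ and $\tau_k=8k/\beta$. If we only know that $\Delta_k\ge-\delta$ for some $\delta\ge0$, then $\Gamma(s)^2s\le\gamma$ yields
\[
\|\lambda-\lambda^n\|^2\le\frac{\gamma^2m_+^2}{(2n+1)^2}\|Uq-c^0\|^2+\gamma\delta.
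\]
Violations of monotonicity therefore do not accumulate.
\end{remark}

\subsection{A Moreau identity for the coupled dual operator}

For problem \eqref{eq:problem}, with operators $F$ and $G$ in place of $\partial f$ and $\partial g$, the full dual operator is $D_F+D_G$, where the two translations sum to $d$. It is the Gabay dual of $F\times G$ with respect to $M(x,z)=Ax+Bz$. Applying \eqref{CMI} to it requires a subproblem coupled in $x$ and $z$. With a mismatched kernel, the separate subproblems of ADMM suffice.

\begin{corollary}
Let $F$ and $G$ be monotone, and let $(x,z)$ be a primal point with multiplier $\lambda\in J_{\gamma(D_F+D_G)}(u)$. Put $\lambda^k:=u+\gamma(c_x^k+c_z^k+d)$, where
\begin{align*}
x^k&\in J^A_{(k/\gamma)F}\bigl(A^*(c_x^{k-1}-\tfrac k\gamma\lambda^{k-1})\bigr),&
z^k&\in J^B_{(k/\gamma)G}\bigl(B^*(c_z^{k-1}-\tfrac k\gamma\lambda^{k-1})\bigr),\\
r_x^k&=Ax^k-c_x^{k-1},& r_z^k&=Bz^k-c_z^{k-1},\\
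c_x^k&=c_x^{k-1}+r_x^k-r_z^k+\frac{r_x^k+r_z^k}{2k+1},&
c_z^k&=c_z^{k-1}+r_z^k-r_x^k+\frac{r_x^k+r_z^k}{2k+1}.
\end{align*}
Whenever these updates are defined,
\[
\|\lambda-\lambda^n\|^2\le\frac{2\gamma^2}{(2n+1)^2}\bigl(\|Ax-c_x^0\|^2+\|Bz-c_z^0\|^2\bigr).
\]
\end{corollary}

\begin{proof}
Take $U(x,z)=(Ax,Bz)$ and $L(c_x,c_z)=c_x+c_z$, with $\mu=m_-=0$ and $m_+=\sqrt2$. Then $\rho_k=\gamma/k$. The operator $Q$ equals $0$ on $\ker L$ and $2\gamma I$ on its orthogonal complement. On these subspaces, the operator applied to $r^k$ in \eqref{eq:cstep} is multiplication by $2$ and by $2/(2k+1)$, respectively. The displayed updates are therefore \eqref{eq:recursion}, and Remark~\ref{rem:monotone} applies.
\end{proof}

\section{Optimality of the identity}\label{sec:optimal}

In this section $U=I$ and $L=M$; other kernels are discussed in Remark~\ref{rem:kernels}. Fix $c^0\in\H_1$ and $R>0$. Let $\mathcal A_\mu$ be the class of operators $H$ such that $H-\mu I$ is maximal monotone, $J_{\gamma D_H}(u)$ is a singleton $\{\lambda_H\}$, and some primal point lies within distance $R$ of $c^0$. The singleton condition only strengthens the lower bounds, and Corollary~\ref{cor:upper} does not need it.

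\begin{definition}[Minimax error]
An \emph{$n$-call method} is a deterministic procedure that knows $M,d,u,\gamma,\mu,c^0$ and $R$. It obtains at most $n$ values $(\rho I+H)^{-1}(v)$, where $v\in\H_1$ and $\rho>\max\{0,-\mu\}$ may depend arbitrarily on earlier answers. It then returns some $\hat\lambda\in\H$. We put
\[
\E_n:=\frac1R\ \inf_{\text{$n$-call methods}}\ \sup_{H\in\mathcal A_\mu}\|\hat\lambda-\lambda_H\|.
\]
\end{definition}

It is convenient to write
\[
H(q)=-M^*\lambda^0+\mu(q-c^0)+H_0(q-c^0),
\]
with $H_0$ maximal monotone. Then $c^0+y$ is a primal point if and only if
\begin{equation}\label{eq:normal}
0\in H_0(y)+Qy,
\end{equation}
and its multiplier is $\lambda^0+\gamma My$. A call is equivalent to an evaluation of $(\sigma I+H_0)^{-1}$ with $\sigma=\rho+\mu>0$. Dilating the graph of $H_0$ shows that $\E_n$ does not depend on $R$.

\subsection{The exact minimax error}

The lower bound uses a resisting oracle in the manner of Nemirovsky and Yudin \cite{NY,Nem}. Since the method knows $Q$, the chain of hidden directions has to be built into $H_0$. In the next proposition, $m_-$ and $m_+$ need not satisfy \eqref{eq:bounds}. The scalar quantities of section~\ref{sec:background} are defined from them as before.

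\begin{proposition}\label{prop:lower}
Let $0\le m_-<m_+$ and suppose that $a_1,\dots,a_n>0$. Suppose there are subspaces $S_-$ and $S_+$ of dimension $8n+3$ with $\|Mx\|\le m_-\|x\|$ on $S_-$ and $\|Mx\|\ge m_+\|x\|$ on $S_+$. Then
\[
\E_n\ge\frac{\gamma m_+}{b_n}\quad\text{if }\beta>0,\qquad\text{and}\qquad
\E_n\ge\frac{\gamma m_-}{a_n}\quad\text{if }\alpha>0.
\]
These bounds already hold when $H_0$ is required to be the normal cone of an $n$-dimensional affine subspace.
\end{proposition}

\begin{proof}
\emph{Step 1: a subspace on which the form of $Q$ is diagonal.}
We choose $4n+2$ unit vectors in turn. At each stage, let $Z$ be the orthogonal complement of the vectors already chosen and their images under $M^*M$. Its codimension is at most $8n+2$, so it contains a unit vector of $S_-$ and one of $S_+$. Joining these on the unit sphere of $Z$, we find unit vectors $v\in Z$ with any prescribed value of $\|Mv\|$ in $[m_-,m_+]$. We prescribe each endpoint $2n+1$ times. This gives orthogonal subspaces $X_-$ and $X_+$ of dimension $2n+1$ such that $\|Mx\|=m_\pm\|x\|$ on $X_\pm$ and
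\begin{equation}\label{eq:diagonal}
\ip{x_-+x_+}{Q(x'_-+x'_+)}=\alpha\ip{x_-}{x'_-}+\beta\ip{x_+}{x'_+}\qquad(x_\pm,x'_\pm\in X_\pm).
\end{equation}
For the first bound put $(t,m,X):=(\beta,m_+,X_+)$, and for the second put $(t,m,X):=(\alpha,m_-,X_-)$. In either case $t>0$.

\emph{Step 2: the instances.}
Let $v_1^\pm,\dots,v_n^\pm\in X_\pm$ and $v_{n+1}\in X$ be orthonormal. They will be selected in Step~3. With the notation of Lemma~\ref{lem:cheb}, put
\[
\xi_k:=(a_{k-1}a_k)^{-1/2},\qquad\chi_k:=(b_{k-1}b_k)^{-1/2},\qquad
\Pi_k:=\frac{\beta-\alpha}{2a_kb_k},\qquad\zeta:=\sqrt{\Pi_n/t}.
\]
For $1\le k\le n$ define
\[
y'_k:=\frac{a_k\xi_kv_k^-+b_k\chi_kv_k^+}{2\eta_k\sigma_k},\qquad
y''_k:=\frac{a_{k-1}\xi_kv_k^--b_{k-1}\chi_kv_k^+}{2\eta_k\sigma_k},
\]
and let $y'_{n+1}:=\zeta v_{n+1}$. By \eqref{eq:twoeta}, $y_k:=y'_k+y''_k=\xi_kv_k^-+\chi_kv_k^+$. By \eqref{eq:diagonal},
\[
\ip{y'_k}{y''_k}=0,\qquad\ip{y'_k}{Qy''_k}=-\nu_k,\qquad\text{where }\nu_k:=\frac{\beta-\alpha}{(2\eta_k\sigma_k)^2}>0.
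\]
From \eqref{eq:four} we get $\alpha b_{k-1}+\beta a_{k-1}=\beta a_k-\alpha b_k=\eta_k\sigma_k(\beta-\alpha)$. Hence
\[
\ip{y'_k}{Qy_k}=\frac{\alpha/a_{k-1}+\beta/b_{k-1}}{2\eta_k\sigma_k}=\Pi_{k-1},\qquad
\ip{y''_k}{Qy_k}=\frac{\alpha/a_k-\beta/b_k}{2\eta_k\sigma_k}=-\Pi_k.
\]
It follows that $\ip{y'_k}{Qy'_k}=\nu_k+\Pi_{k-1}$ and $\ip{y''_k}{Qy''_k}=\nu_k-\Pi_k$. Also $\ip{y'_{n+1}}{Qy'_{n+1}}=\Pi_n$.

The vectors $\omega_0:=y'_1$ and $\omega_k:=y''_k+y'_{k+1}$, for $1\le k\le n$, are nonzero and mutually orthogonal. Let $H_0$ be the normal cone of
\[
V:=\omega_0+\operatorname{span}\{\omega_1,\dots,\omega_n\}.
\]
The solutions of \eqref{eq:normal} are the stationary points of $\ip{x}{Qx}$ on $V$. For $x=\sum_{k=0}^nx_k\omega_k$, the inner products above give
\[
\ip{x}{Qx}=\Pi_0x_0^2+\sum_{k=1}^n\nu_k(x_k-x_{k-1})^2.
\]
Since $x_0=1$ on $V$, the unique solution of \eqref{eq:normal} is
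\[
y=\sum_{k=0}^n\omega_k=\sum_{k=1}^ny_k+\zeta v_{n+1}.
\]
The last identity in \eqref{eq:squares} gives
\[
2\xi_k^2=\frac{b_k}{a_k}-\frac{b_{k-1}}{a_{k-1}},\qquad
2\chi_k^2=\frac{a_{k-1}}{b_{k-1}}-\frac{a_k}{b_k}.
\]
Summing, we find
\[
\|y\|^2=\frac{b_n^2-a_n^2}{2a_nb_n}+\zeta^2=s_n\Pi_n+\zeta^2=(1+s_nt)\zeta^2.
\]
We may take $R=\zeta\sqrt{1+s_nt}$. All these instances then belong to $\mathcal A_\mu$.

\emph{Step 3: the resisting oracle.}
For a normal cone, the $k$th call asks for the projection of some point $z_k$ onto $V$, whatever the step size. This projection is
\begin{equation}\label{eq:projection}
\omega_0+\sum_{j=1}^n\frac{\ip{z_k}{\omega_j}}{\|\omega_j\|^2}\,\omega_j.
\end{equation}
We may assume that the method makes exactly $n$ calls. On receiving $z_k$, choose unit vectors $v_k^\pm\in X_\pm$ orthogonal to $z_1,\dots,z_k$ and to the earlier $v_j^\pm$. This determines $\omega_0,\dots,\omega_{k-1}$. Answer with \eqref{eq:projection}, keeping only the terms $j<k$ of the sum. After the last call, choose a unit vector $v_{n+1}\in X$ orthogonal to all $z_k$ and all $v_k^\pm$. These choices are possible because $\dim X_\pm=2n+1$.

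By construction $\ip{z_k}{\omega_j}=0$ for $j\ge k$, so all answers are correct for the resulting $V$. They remain correct when $v_{n+1}$ is replaced by $-v_{n+1}$. The multipliers of these two instances are at distance $2\gamma\zeta\|Mv_{n+1}\|=2\gamma\zeta m$. On one of them the error is at least
\[
\gamma\zeta m=\frac{\gamma mR}{\sqrt{1+s_nt}}.
\]
By \eqref{eq:squares}, this is the claimed bound.
\end{proof}

\begin{theorem}[Exact minimax error]\label{thm:minimax}
Let $n\ge1$, and let $m_-^2<m_+^2$ be the smallest and largest points of the spectrum of $M^*M$. Suppose that each lies in the essential spectrum or is an eigenvalue of multiplicity at least $8n+3$. Then, for every $\gamma>0$ and every $\mu\in\R$,
\[
\E_n=E_n.
\]
The value is unchanged if $H-\mu I$ is required to be the subdifferential of a convex function.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:upper} gives $\E_n\le E_n$. For the converse, the subspaces required by Proposition~\ref{prop:lower} exist for every pair with $m_-<m'_-<m'_+<m_+$. Primes will denote the quantities defined from this pair, on which they depend continuously.

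Suppose first that $\beta>0$ and $a_1,\dots,a_n>0$. Letting $m'_\pm\to m_\pm$ gives $\E_n\ge\gamma m_+/b_n$. If $\alpha\ge0$, then $\alpha'>0$, and the same limit also gives $\E_n\ge\gamma m_-/a_n$.

Next suppose that $\alpha<0<\beta$, so that $m_0:=\sqrt{|\mu|/\gamma}$ lies in $(m_-,m_+)$. Fix $m'_+\in(m_0,m_+)$ and let $m'_-\downarrow m_0$. Then $\alpha'\downarrow0$ and $a'_n\to1$. Hence $\E_n\ge\gamma m_0=\sqrt{\gamma|\mu|}$. This settles the first three cases of \eqref{eq:En}.

Finally let $\beta\le0$, and take $\tilde\mu\in(-\gamma m_+^2,-\gamma m_-^2)$. Then $\mathcal A_{\tilde\mu}\subseteq\mathcal A_\mu$, and every call allowed for $\mu$ is allowed for $\tilde\mu$. The preceding paragraph gives $\E_n\ge\sqrt{\gamma|\tilde\mu|}$. Letting $\tilde\mu\downarrow-\gamma m_+^2$ yields $\E_n\ge\gamma m_+$.

In every instance used, $H-\mu I$ is a convex subdifferential.
\end{proof}

The spectral hypothesis holds for all $n$ when $M^*M$ is a nonscalar convolution operator on $\ell^2(\mathbb Z^N)$. The theorem also shows that some monotonicity is needed once the kernel is mismatched. If $\mu\le-\gamma m_+^2$, no number of calls improves the worst-case error of the initial guess $\lambda^0$.

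\subsection{When an exact identity exists}

The next result needs no multiplicity assumption. In particular, it applies to all matrices.

\begin{theorem}[Converse of the Moreau identity]\label{thm:exact}
Let $\mu=0$ and $n\ge1$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $M^*M$ is a multiple of the identity;
\item some $n$-call method returns $\lambda_H$ for every convex subdifferential $H\in\mathcal A_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
($\implies$). If $M=0$, then $\lambda_H=u+\gamma d$. Otherwise use Remark~\ref{rem:CMI}.

($\impliedby$). Suppose that $Q=\gamma M^*M$ is not scalar, and fix a method. Call a finite list of triples $(y_i,p_i,\vartheta_i)\in\H_1\times\H_1\times\R$ \emph{strict} if
\[
\vartheta_i>\vartheta_j+\ip{p_j}{y_i-y_j}\qquad(i\ne j).
\]
For a nonempty strict list and small $\varepsilon>0$, the function
\[
h(x):=\max_i\bigl\{\vartheta_i+\ip{p_i}{x-y_i}+\varepsilon\|x-y_i\|^2\bigr\}
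\]
is continuous and strictly convex. Only its $i$th piece is active near $y_i$, so $h(y_i)=\vartheta_i$ and $\partial h(y_i)=\{p_i\}$. We call $h$ an interpolant of the list.

For a strict list, let $\Omega$ be the set of $y$ with $\|y\|<R$ such that, for some $\vartheta$, appending $(y,-Qy,\vartheta)$ leaves the list strict. This set is open. We answer the calls so that the answers are recorded in a strict list with $\Omega\ne\emptyset$. The empty list has this property.

Suppose that the method asks for $(\sigma I+H_0)^{-1}(v)$. Since $Q\ne\sigma I$, there is $y\in\Omega$ with $\sigma y-Qy\ne v$. Let $h$ interpolate the list extended by $(y,-Qy,\vartheta)$. Answer with $x:=(\sigma I+\partial h)^{-1}(v)$, and note that $x\ne y$. If $x$ is some recorded $y_i$, then $v-\sigma x=p_i$ and we keep the list. Otherwise we append $(x,v-\sigma x,h(x))$. By strict convexity of $h$, the new list is strict and its set $\Omega$ still contains $y$.

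After the last call, $\Omega$ is open and nonempty. As $M\ne0$, it contains points $y,y'$ with $My\ne My'$. Interpolants of the two extended lists give operators $H_0$ that reproduce every answer and for which $y$ and $y'$, respectively, solve \eqref{eq:normal}. The associated dual operators are monotone, so their resolvents are at most single-valued. Both instances are therefore in $\mathcal A_0$. Their multipliers differ, so the method fails on one of them.
\end{proof}

\begin{remark}\label{rem:kernels}
The lower bounds of Theorems~\ref{thm:minimax} and~\ref{thm:exact} extend to every surjective kernel $U$, with $L$ in place of $M$ and with initial distance $\|Uq-c^0\|$. Given $H':\G\rightrightarrows\G$, take $H=U^*H'U$. Since $U^*$ is injective, the dual of $H$ with respect to $M$ equals the dual of $H'$ with respect to $L$. Moreover, $(\rho U^*U+H)^{-1}(v)$ is empty unless $v=U^*v'$, in which case it equals $U^{-1}\bigl((\rho I+H')^{-1}(v')\bigr)$. A call for $H$ thus reveals no more than a call for $H'$.
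\end{remark}

\subsection{Asymptotics for an arbitrary linear map}

Let $\mu=0$. If the largest singular values of $M$ are isolated and have finite multiplicity, Theorem~\ref{thm:minimax} does not apply for large $n$. We show that their effect can be removed with $o(n)$ calls. To do so, we interleave our steps with cuts of the kind used in the ellipsoid method \cite{NY}.

\begin{lemma}\label{lem:deflate}
Let $Z$ be a closed $Q$-invariant subspace of finite codimension, and let the interval $K$ contain the spectrum of $Q|_Z$. Let $\delta\in(0,1)$. Suppose that $\sigma_j,\tau_j>0$ and $s_j:=\tau_1+\dots+\tau_j$ satisfy
\begin{equation}\label{eq:slack}
\tau_j(t+\sigma_j)^2\le4(1-\delta)\sigma_j(1+s_{j-1}t)\qquad(t\in K,\ j\ge1),
\end{equation}
and that $\sigma_j$, $1/\sigma_j$ and $\tau_j$ are bounded by a polynomial in $j$. Then there are integers $j_n=n-o(n)$ such that $\E_n^2\le(1+o(1))\,\gamma/s_{j_n}$.
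\end{lemma}

\begin{proof}
Take $R=1$, and let $q$ be a primal point with $\|q-c^0\|\le1$. Fix $n$ and put $\varepsilon:=n^{-2/3}$. The method maintains $(c,P,\varrho,j)$, starting from $(c^0,I,1,0)$, such that
\begin{equation}\label{eq:invariant}
\|q-c\|_P\le\varrho,\qquad P\succeq I+s_jQ.
\end{equation}
At each call, write $\sigma=\sigma_{j+1}$, $\tau=\tau_{j+1}$ and $e=q-c$. Compute $r:=T_\sigma(c)-c$ and $w:=(Q+\sigma I)r$. Monotonicity and the calculation \eqref{eq:Delta} give
\begin{equation}\label{eq:cut}
\ip{w}{e}\ge\|e\|_Q^2+\sigma\|r\|^2\ge0.
\end{equation}

\emph{Regular step.} If $\tau\|w\|_{P^{-1}}^2\le4\sigma\|r\|^2$, put $P_+:=P+\tau Q$ and $c_+:=c+\frac12\tau P_+^{-1}w$, and increase $j$ by one. Expanding as in \eqref{eq:expand} and using \eqref{eq:cut},
\[
\|q-c_+\|_{P_+}^2\le\|e\|_P^2-\tau\sigma\|r\|^2+\tfrac14\tau^2\|w\|_{P^{-1}}^2\le\varrho^2.
\]

\emph{Cutting step.} Otherwise put $\hat w:=w/\|w\|_{P^{-1}}$ and
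\[
P_+:=P+\varepsilon\,\hat w\otimes\hat w,\qquad c_+:=c+\tfrac12\varepsilon\varrho P_+^{-1}\hat w,\qquad
\varrho_+^2:=(1+\varepsilon^2/4)\varrho^2.
\]
By \eqref{eq:invariant} and \eqref{eq:cut}, $x:=\ip{\hat w}{e}$ lies in $[0,\varrho]$. Hence
\[
\|q-c_+\|_{P_+}^2\le\|e\|_P^2+\varepsilon x(x-\varrho)+\tfrac14\varepsilon^2\varrho^2\le\varrho_+^2.
\]
Both steps therefore preserve \eqref{eq:invariant}.

We now count the cutting steps. Let $\pi:\H_1\to Z^\perp$ be the orthogonal projection, and put $C:=\pi P^{-1}\pi^*$. Initially $\det C=1$, and regular steps do not increase $\det C$. In a cutting step, put $v:=P^{-1}\hat w$. The rank-one formulas for the inverse and the determinant give
\[
\det C_+=\Bigl(1-\frac{\varepsilon}{1+\varepsilon}\ip{\pi v}{C^{-1}\pi v}\Bigr)\det C.
\]
The number $\ip{\pi v}{C^{-1}\pi v}$ is the minimum of $\|v'\|_P^2$ subject to $\pi v'=\pi v$. Writing $w_Z$ for the projection of $w$ onto $Z$, we obtain
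\[
\ip{\pi v}{C^{-1}\pi v}=\min_{z\in Z}\bigl(1-2\ip{\hat w}{z}+\|z\|_P^2\bigr)
\ge1-\frac{\|w_Z\|_{(I+s_jQ)^{-1}}^2}{\|w\|_{P^{-1}}^2}\ge\delta.
\]
For the last inequality, the numerator is at most $4(1-\delta)\sigma\|r\|^2/\tau$ by \eqref{eq:slack}, and the denominator exceeds $4\sigma\|r\|^2/\tau$. In particular, no cutting step occurs if $Z=\H_1$. In general, each cutting step multiplies $\det C$ by at most $1-\varepsilon\delta/2$.

In a cutting step we also have $\|\hat w\|^2\le\tau(\|Q\|+\sigma)^2/(4\sigma)$. Thus, during $n$ calls, $\|P\|$ is bounded by a polynomial in $n$ that does not depend on $H$. Since $\det C\ge\|P\|^{-\dim Z^\perp}$, there are $O(\varepsilon^{-1}\log n)=o(n)$ cutting steps, uniformly in $H$.

At the end, $\varrho^2\le(1+\varepsilon^2/4)^n=1+o(1)$. The method returns $\Lambda(c)$, and \eqref{eq:invariant} gives $\|\lambda_H-\Lambda(c)\|^2=\gamma\|q-c\|_Q^2\le\gamma\varrho^2/s_j$.
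\end{proof}

Recall that $0$ is in the essential spectrum of $M^*M$ exactly when $M$ has an infinite-dimensional null space or a nonclosed range. The \emph{essential norm} $\|M\|_{\rm ess}$ is the square root of the largest point of that essential spectrum.

\begin{theorem}\label{thm:essential}
Let $\mu=0$ and let $M$ be any bounded linear map. Then
\[
\lim_{n\to\infty}(2n+1)\,\E_n=
\begin{cases}
\gamma\|M\|_{\rm ess}&\text{if $0$ is in the essential spectrum of $M^*M$,}\\
0&\text{otherwise.}
\end{cases}
\]
In the first case, $\gamma\|M\|_{\rm ess}\le(2n+1)\E_n\le\gamma\|M\|$ for every $n\ge1$.
\end{theorem}

\begin{proof}
We may assume that $M\ne0$. Consider the first case. The bound $(2n+1)\E_n\le\gamma\|M\|$ is Corollary~\ref{cor:upper} with $m_-=0$. The lower bound is trivial if $\|M\|_{\rm ess}=0$. Otherwise it follows from Proposition~\ref{prop:lower} by letting $m_-\downarrow0$ and $m_+\uparrow\|M\|_{\rm ess}$.

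For the limit, take $\bar\beta>\gamma\|M\|_{\rm ess}^2$ and $\delta\in(0,1)$. The spectral subspace $Z$ of $Q$ for $K=[0,\bar\beta]$ has finite codimension. Define recursively
\[
x_j:=\sqrt{1+\bar\beta s_{j-1}},\qquad\sigma_j:=\frac{\bar\beta}{x_j},\qquad
\tau_j:=\frac{4(1-\delta)x_j^3}{\bar\beta(x_j+1)^2}.
\]
Then \eqref{eq:slack} holds at $t=0$, with equality at $t=\bar\beta$, and hence on $K$ by convexity. From $x_{j+1}^2-x_j^2=\bar\beta\tau_j$ we get $x_j\to\infty$ and $x_{j+1}-x_j\to2(1-\delta)$. The growth conditions of Lemma~\ref{lem:deflate} follow, and $s_j\sim4(1-\delta)^2j^2/\bar\beta$. The lemma gives
\[
\limsup_{n\to\infty}\,(2n+1)\E_n\le\frac{\sqrt{\gamma\bar\beta}}{1-\delta}.
\]
Now let $\delta\downarrow0$ and $\bar\beta\downarrow\gamma\|M\|_{\rm ess}^2$.

In the second case, $Z=(\ker M)^\perp$ has finite codimension, and the spectrum of $Q|_Z$ lies in some $K=[\bar\alpha,\bar\beta]$ with $\bar\alpha>0$. Take $\delta=1/2$, $\sigma_j=\bar\beta$ and $\tau_j=(1+\bar\alpha s_{j-1})^{3/4}/(2\bar\beta)$. Then \eqref{eq:slack} holds, and $s_j$ is of exact order $j^4$. Lemma~\ref{lem:deflate} gives $\E_n=O(n^{-2})$.
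\end{proof}

\section{Conclusion}

The complete Moreau identity is the matched-kernel case of an identity that holds for every factorization $M=LU$ and every set-valued operator. With ordinary resolvents and nonscalar $M^*M$, no finite formula is exact. Under the spectral hypothesis of Theorem~\ref{thm:minimax}, the least possible error after $n$ evaluations is \eqref{eq:En}, for monotone and nonmonotone operators alike.

Our lower bounds concern deterministic methods. For a general $M$ with isolated extreme singular values, we have found the limit of $n\E_n$ in the monotone case, but not $\E_n$ for each $n$. We leave this value, and the randomized minimax error, open.

\end{document}
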